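\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\Bin}{Bin}
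\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Semidefinite Complexity of Sparse Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a semidefinite relaxation of the quadratic assignment problem must be in order to match two sparse correlated \ER\ graphs. The graphs have average degree $d$, and each keeps every edge of a common parent graph with a fixed probability $s\in(0,1)$. For $\log n\le d\le \exp(o(\sqrt{\log n}))$, a range that contains the information-theoretic limit of exact recovery, the critical size is
\[
\exp\Big(n^{(2\log(1/s)+o(1))/\log d}\Big).
\]

Above this size, the sum-of-squares hierarchy matches all but $o(n)$ vertices without seeds. Below it, every semidefinite relaxation fails, even when given $o(n)$ seeds: its value exceeds that of the true matching by a constant factor, and it has a nearly optimal solution that agrees with the true matching on only $o(n)$ vertices. The lower bound is unconditional. It holds for $s$ arbitrarily close to $1$, where counting trees solves the problem in polynomial time.

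We obtain the same sharp trade-off for two independent random graphs. In particular, every relaxation of quasi-polynomial size values their overlap at a $1-o(1)$ fraction of the edges, although no bijection preserves more than an $o(1)$ fraction.
\end{abstract}

\section{Introduction}

Graph matching is the noisy form of graph isomorphism. Given graphs $G_1$ and $G_2$ on $[n]$, one looks for a permutation $\pi$ that maximizes the overlap
\begin{equation}\label{eq:qap}
\mathsf{O}(\pi)=\big|\{uv\in E(G_1):\ \pi(u)\pi(v)\in E(G_2)\}\big|.
\end{equation}
This is a quadratic assignment problem (QAP), and a standard way to attack it is to relax it to a linear or semidefinite program \cite{ZKRW}. In this paper we find the size at which such relaxations begin to work on sparse random graphs. We use the model of \cite{PG}, in the seeded form studied by Mossel and Xu \cite{MX}.

\begin{definition}[The model $\calG(n,p;s,\alpha)$]
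Draw a parent graph from $\calG(n,p)$. Form two subgraphs independently, each by keeping every parent edge with probability $s$. The first is $G_1$. The second, relabeled by a uniformly random permutation $\pi^*$, is $G_2$. Each pair $(u,\pi^*(u))$ is revealed as a \emph{seed} independently with probability $\alpha$.
\end{definition}

We write
\[
d=nps,\qquad m=\frac{nd}{2},\qquad L=\frac{\log n}{\log d}
\]
for the typical degree, number of edges and distance in either graph. With high probability $\mathsf{O}(\pi^*)=(s+o(1))m$. The parameter $s$ is a constant, and by the case $s=0$ we mean that $G_1,G_2\sim\calG(n,d/n)$ and $\pi^*$ are independent. Throughout, we work in the sparse regime
\begin{equation}\label{eq:regime}
d\ge\log n,\qquad \log d=o(\sqrt{\log n}).
\end{equation}
In this regime $L=o(d)$, and both $d$ and $\log n$ are $e^{o(L)}$.

The maximizer of \eqref{eq:qap} equals $\pi^*$ with high probability once $nps^2-\log n\to\infty$, and this condition is necessary \cite{CK,MX}. Mossel and Xu \cite{MX} asked how much time, and how many seeds, are needed to reach this limit. By comparing large neighborhoods, they showed that $n^{\epsilon}$ seeds suffice in polynomial time, and hence that time $\exp(n^{O(\epsilon)})$ suffices without seeds. Polynomial-time seedless algorithms were later found for $s$ close to $1$ \cite{MRT}, and then for $s^2$ above Otter's constant $0.338\ldots$ \cite{MWXY}; see also \cite{GMS,CWY}. When $d\ge n^{\Omega(1)}$, any constant correlation suffices \cite{DL}. For sparse graphs below Otter's threshold, Ding, Du and Li \cite{DDL} showed that polynomials of degree $\exp(o(\min\{L,\sqrt{\log n}\}))$ cannot detect the correlation.

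None of these algorithms relaxes \eqref{eq:qap}, and much less is known about relaxations. A regularized quadratic relaxation succeeds when $1-s\le 1/\mathrm{polylog}(n)$ and $d\ge\mathrm{polylog}(n)$ \cite{FMWX}. In the worst case, there are graphs that sum-of-squares of linear degree considers isomorphic although they are not $(1-10^{-14})$-isomorphic \cite{OWWZ}. These graphs are built from parity gadgets and are far from \ER.

To treat all relaxations at once, we use the framework of extended formulations, as in \cite{LRS}.

\begin{definition}[Semidefinite relaxation]\label{def:relax}
A \emph{relaxation of size $N$} is a compact set $\calK$, obtained by intersecting the cone of $N\times N$ positive semidefinite (PSD) matrices with an affine subspace, together with affine maps $Z\mapsto x(Z)$ and $Z\mapsto X(Z)$. The matrix $x$ is indexed by vertices and $X$ by unordered pairs of distinct vertices. We require:
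\begin{enumerate}[(i)]
\item $x(Z)$ and $X(Z)$ are doubly stochastic for every $Z\in\calK$;
\item for every permutation $\pi$ that agrees with the seeds, some $Z\in\calK$ has $x_{uv}(Z)=\ind{\pi(u)=v}$ and $X_{ee'}(Z)=\ind{\pi(e)=e'}$.
\end{enumerate}
The relaxation may depend on $n,p,s$ and the seeds in any way. The graphs enter through the objective $f$, and we measure accuracy by the agreement with $\pi^*$:
\[
f(Z)=\sum_{e\in E(G_1)}\sum_{e'\in E(G_2)}X_{ee'}(Z),\qquad
\agr(Z)=\frac1n\sum_u x_{u\pi^*(u)}(Z).
\]
\end{definition}

Compactness and (i) can be imposed by adding $O(n^4)$ linear constraints, which only tightens a relaxation. Linear programs and the sum-of-squares hierarchy are special cases. By (i), adding or deleting an edge changes $f(Z)$ by at most $1$.

We say that a relaxation \emph{recovers} $\pi^*$ if, with high probability, every $Z\in\calK$ with $f(Z)\ge \mathsf{O}(\pi^*)$ has $\agr(Z)=1-o(1)$. For relaxations, the two questions of \cite{MX} take the following form.

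\begin{question}
What is the smallest size of a relaxation that recovers $\pi^*$? Is it polynomial above Otter's threshold, or at least for $s$ close to $1$?
\end{question}

\begin{question}
How much smaller can the relaxation be when seeds are available?
\end{question}

\subsection{Main Results}

We begin with a guarantee for the sum-of-squares relaxation of level $t$, which has size $n^{2t}$ and uses no seeds.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime}. Fix $s\in[0,1]$ and $\theta\in(0,1)$, and let $t=\lceil d^{16}\theta^{-2L}\rceil$. With high probability, every feasible point $Z$ of the level-$t$ sum-of-squares relaxation satisfies
\begin{equation}\label{eq:upper}
f(Z)\le\Big(s\cdot\agr(Z)+\theta\big(1-\agr(Z)\big)+o(1)\Big)m,
\end{equation}
where the error term does not depend on $Z$. If $\theta<s$, the relaxation recovers $\pi^*$, and Algorithm~\ref{alg:sos} matches $n-o(n)$ vertices correctly.
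\end{theorem}

This relaxation has size $\exp(\theta^{-(2+o(1))L})$. The converse shows that no relaxation does better.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}. Fix $0\le s<\theta<1$ and let $\alpha=o(1)$. For every relaxation $\calK$ of size at most $\exp(\theta^{-2L})$, with high probability:
\begin{enumerate}[(i)]
\item $\max_{\calK}f\ge(\theta-o(1))m$;
\item some $Z\in\calK$ has $f(Z)\ge\max_{\calK}f-o(m)$ and $\agr(Z)=o(1)$.
\end{enumerate}
\end{theorem}

Taking $\theta=s^{1+\epsilon/4}$ in Theorem~\ref{thm:upper} and $\theta=s^{1-\epsilon/2}$ in Theorem~\ref{thm:lower} answers both questions.

\begin{corollary}\label{cor:size}
Fix $s,\epsilon\in(0,1)$. Some relaxation of size at most $\exp(s^{-(2+\epsilon)L})$ recovers $\pi^*$ without seeds. No relaxation of size at most $\exp(s^{-(2-\epsilon)L})$ recovers $\pi^*$, for any $\alpha=o(1)$.
\end{corollary}

Near the information-theoretic limit we have $d=\Theta(\log n)$, and the critical size is
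\[
\exp\Big(n^{(2\log(1/s)+o(1))/\log\log n}\Big).
\]
There is no transition at Otter's threshold. At $s=0.99$, say, the matching can be found in polynomial time \cite{MWXY}, while relaxations need size $\exp(n^{\Omega(1/\log\log n)})$. Likewise, $n^\epsilon$ seeds make the problem easy for every fixed $s>0$ \cite{MX}, while $o(n)$ seeds do not change the exponent for relaxations.

The case $s=0$ of the two theorems concerns certification.

\begin{corollary}\label{cor:null}
Let $G_1,G_2\sim\calG(n,d/n)$ be independent. With high probability $\max_\pi\mathsf{O}(\pi)=o(m)$, but any relaxation of size $\exp(e^{o(L)})$ has value $(1-o(1))m$. For fixed $\theta\in(0,1)$, the smallest relaxation whose value is at most $\theta m$ with high probability has size $\exp(\theta^{-(2+o(1))L})$.
\end{corollary}

Thus two independent sparse random graphs look almost isomorphic to sum-of-squares at every level $n^{o(1/\log d)}$.

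\begin{remark}
Theorem~\ref{thm:lower} concerns relaxations of \eqref{eq:qap} and does not bound the running time of general algorithms. Part (ii) shows that near-optimality cannot guarantee any agreement with $\pi^*$; it does not describe the exact maximizer. The recovery in Theorem~\ref{thm:upper} is almost exact, and we do not claim exact recovery. It persists if an adversary edits $o(m)$ edges, since this changes $f$ by $o(m)$ uniformly on $\calK$.
\end{remark}

\subsection{Key Ideas and Analysis Techniques}

The exponent comes from the following calculation. Sample $K$ vertices, and choose a length $\ell\approx L$ so that two vertices are joined by an $\ell$-path with probability $\eta=d^\ell/n$. A permutation that preserves a $\theta$ fraction of the edges should preserve at least a $\theta^\ell$ fraction of these paths. If $K\eta\theta^\ell\gg1$, the preserved paths between sampled vertices outnumber those vertices, and so they form a common subgraph with many cycles. Unrelated parts of the two graphs share such a subgraph only if $K\eta^2\gtrsim1$. The two conditions meet at $K=\theta^{-2L}$.

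The proof of Theorem~\ref{thm:upper} carries this out for pseudo-expectations, on the wrongly matched vertices. The sampled vertices play the role of the seeds in \cite{MX}, from which we take the idea of long paths to seeds. Rare or dense common subgraphs were used in \cite{BCLSS,DD}, and the argument is related to the log-density method \cite{BCCFV}.

For Theorem~\ref{thm:lower} we plant a matching of overlap close to $\theta m$ that low-degree polynomials cannot detect. Such \emph{quiet planting} was used as evidence for hardness of certification in \cite{BKW,BBKMW}. The correlated \ER\ model is not quiet above Otter's threshold, because the two graphs have correlated tree counts. We therefore generate both graphs from a random \emph{regular} parent, and give each its own degree fluctuations by moving $o(m)$ edges. A relaxation barely notices these moves. In a regular graph, however, every subgraph count is a linear combination of counts of subgraphs without leaves, a fact also exploited in \cite{BMR}. After dense subgraphs are excluded, as in \cite{DDL}, few such counts remain. A dimension count then shows that the model is quiet up to the degree predicted above.

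To pass from polynomials to relaxations, we approximate PSD-valued functions by PSD-valued polynomials. This strategy is due to Lee, Raghavendra and Steurer \cite{LRS}. A link between low-degree polynomials and sum-of-squares was conjectured in \cite{HKPRSS}, and planted distributions were used against linear programs in \cite{BR}. Exponential semidefinite lower bounds for constraint satisfaction were recently obtained in \cite{KL,BI}. We use the general principle only as a tool and claim no priority for it. The sharp exponent requires a version that loses only logarithmic factors in the degree, and we prove one in Appendix~\ref{app:approx}.

\section{Our Algorithm}\label{sec:alg}

Call a function of a permutation $\pi$ \emph{$j$-local} if it depends only on the values of $\pi$ at $j$ fixed vertices. It has \emph{degree at most $j$} if it is a sum of $j$-local functions. A \emph{pseudo-expectation of level $t$} is a linear functional $\pE$ on functions of degree at most $2t$, such that $\pE1=1$ and $\pE h^2\ge0$ whenever $h$ has degree at most $t$. We use two consequences.
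\begin{enumerate}[(R1)]
\item If $h\ge0$ is $t$-local, then $\pE h\ge0$, because $\sqrt h$ is $t$-local.
\item If $h$ has degree at most $j$, takes values in $\{0,\dots,k\}$, and $jk\le t$, then $\pE h\le k$. Indeed, $k-h=\phi(h)^2$ for an interpolating polynomial $\phi$ of degree at most $k$.
\end{enumerate}

The moment matrix of $\pE$ is indexed by the $n^{2t}$ products of $t$ indicators $\ind{\pi(u)=v}$. For $t\ge2$ these matrices form a relaxation in the sense of Definition~\ref{def:relax}, with $x_{uv}=\pE\,\ind{\pi(u)=v}$ and $X_{ee'}=\pE\,\ind{\pi(e)=e'}$. Its objective is $f=\pE\,\mathsf{O}(\pi)$.

\begin{algorithm}[h]
\caption{Graph matching by sum-of-squares}\label{alg:sos}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $G_1$, $G_2$, $t$.
\STATE Find a pseudo-expectation of level $t$ that maximizes $\pE\,\mathsf{O}(\pi)$ up to an additive error $n$.
\STATE For each $u$, output $\hat\pi(u)\in\arg\max_v\pE\,\ind{\pi(u)=v}$.
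\end{algorithmic}
\end{algorithm}

Both theorems rely on one enumeration, proved in Appendix~\ref{app:count}. A \emph{core} is a multigraph, possibly empty, in which every vertex has degree at least $2$. The \emph{excess} of a multigraph is its number of edges minus its number of vertices. The letters $C$ and $c$ denote positive absolute constants.

\begin{lemma}\label{lmm:count}
For real $j\ge1$ and $0<\beta\le j$, there are at most $e^{C\sqrt j}(Cj^3/\beta^2)^\beta$ isomorphism classes of cores with at most $j$ edges and excess at most $\beta$.
\end{lemma}

\section{Analysis of Algorithm~\ref{alg:sos}}

Assume without loss of generality that $\pi^*$ is the identity, and write $A=G_1$ and $B=G_2$. Set
\[
K=\lceil d^{14}\theta^{-2L}\rceil,\qquad \Delta=4d,\qquad r=2\lfloor L/10\rfloor .
\]
Let $\ell$ be the largest even integer for which $\eta:=d^\ell/n\le K^{-1/2}d^{-4}$, and let $k=\ell K$. Then $\ell\le L=o(d)$, and
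\begin{equation}\label{eq:sizes}
K=n^{o(1)},\quad \ell=(1-o(1))L,\quad \eta>K^{-1/2}d^{-6},\quad
\Delta^\ell=n^{1+o(1)},\quad \Delta^r=n^{1/5+o(1)}.
\end{equation}
Also $k(\ell+1)\le t$ for large $n$.

\subsection{The Good Events}

Call a path of length $\ell$ in $A$ \emph{unique} if no other path of length $\ell$ in $A$ has the same endpoints.

\begin{lemma}\label{lmm:good}
With high probability the following hold.
\begin{enumerate}[(i)]
\item Every degree in $A$ is at most $\Delta$.
\item At most $n$ edges of $A$ lie on cycles of length at most $2r$.
\item For all $v\ne v'$, at most two vertices $u$ have $uv\in A$ and $uv'\in B$.
\item The degrees $c_v$ in $A\cap B$ satisfy $\sum_v|c_v-sd|=o(m)$.
\item At most $n^2/K$ oriented paths of length $\ell$ in $A$ are not unique.
\item No graph with at most $\ell k$ edges and excess at least $k-K$ has a copy in $A$ and a copy in $B$ on disjoint vertex sets.
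\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) follows from the Chernoff bound and $d\ge\log n$. The expected number of edges in (ii) is at most $\sum_{j\le 2r}d^j=n^{2/5+o(1)}$. Claim (iii) fails with probability at most $n^2(d^2/n)^3$. For (iv), use $\E|c_v-sd|=O(\sqrt d)$.

For (v), condition on the presence of a path $P$. Another path with the same endpoints consists of pieces of $P$ and of $i\ge1$ segments whose edges and interior vertices are outside $P$. There are at most $(\ell+1)^{3i}$ choices for the endpoints and lengths of the segments. If the segments have $j\le\ell$ edges in total, they have $j-i$ interior vertices. Hence $P$ fails to be unique with probability at most $\sum_{i\ge1}((\ell+1)^3/n)^id^\ell\le2(\ell+1)^3\eta$. The expected number of oriented paths is at most $n^2\eta$, and $\ell^3\eta^2=o(1/K)$. Markov's inequality gives (v).

For (vi), removing leaves and isolated vertices does not decrease the excess. Deleting an edge of a core and then repeating this removal decreases it by at most one. So it suffices to consider cores of excess exactly $k-K$. By Lemma~\ref{lmm:count} there are at most $(C\ell^4K)^k$ of them. Edges on disjoint vertex sets are independent, so the probability of failure is at most
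\[
(C\ell^4K)^k\big(d^{\ell k}n^{-(k-K)}\big)^2=\big(C\ell^4K\eta^2n^{2/\ell}\big)^k\le(C/d)^k.
\]
Here we used $\ell\le d$, $K\eta^2\le d^{-8}$ and $n^{2/\ell}\le d^3$.
\end{proof}

\subsection{Counting Wrongly Matched Paths}

Fix graphs satisfying (i)--(vi) and a pseudo-expectation of level $t$. Let $A'$ be $A$ with the edges in (ii) deleted, so that $A'$ has girth greater than $2r$. Two vertices of $A'$ are then joined by at most one non-backtracking walk of length at most $r$. It follows that
\begin{equation}\label{eq:walks}
\#\{\text{non-backtracking $j$-step walks in $A'$ with given endpoints}\}\le\Delta^{j-\min\{j,r\}}.
\end{equation}

Given a permutation $\pi$, we \emph{prune} edges as follows. For each $u$ with $\pi(u)\ne u$, if $A'$ has a path of length at most $r$ from $u$ to $\pi(u)$, we prune its first edge. Define a graph $H=H(\pi)$ by putting $H_{uv}=1$ when
\[
uv\in A',\qquad \pi(u)\pi(v)\in B,\qquad \pi(u)\ne u,\qquad\pi(v)\ne v,\qquad uv\text{ is not pruned}.
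\]
The entry $H_{uv}$ depends only on $\pi(u)$ and $\pi(v)$. For a walk $P$ in $A'$, let $h_P$ be the indicator that all its edges lie in $H$. For walks of length at most $\ell$, (R1) gives $0\le\pE h_P\le1$.

\begin{lemma}\label{lmm:paths}
The sum of $\pE h_P$ over all non-backtracking walks $P$ of length $\ell$ in $A'$ is at most $n(\theta d)^\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:walks}, at most $\ell^2n\Delta^{\ell-r}\le n^2/K$ of these walks repeat a vertex. By (v), at most $n^2/K$ of the others are not unique. In the rest of the proof, ``path'' means an unoriented unique path of length $\ell$ contained in $A'$.

Let $S$ be a set of $K$ vertices, and let $\calP_S$ be the set of paths with both endpoints in $S$. For paths $P,P'$, possibly equal, and vertices $u\in P$, $v\in P'$, call $(P,u,P',v)$ \emph{far} if the distance from $u$ to $v$ in the graph $P\cup P'$ exceeds $r$. For $P\in\calP_S$, let $g_P$ be the indicator that
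\begin{enumerate}[(a)]
\item $h_P=1$;
\item the middle vertex of $P$ lies on no other path of $\calP_S$;
\item there is no far tuple $(P,u,P',v)$ with $P'\in\calP_S$ and $\pi(u)=v$.
\end{enumerate}
The function $g_P$ depends only on the values of $\pi$ on $P$.

We claim that $\sum_{P\in\calP_S}g_P<k$ for every permutation. Otherwise, let $U$ be the union of $k$ paths with $g_P=1$. Then $U\subset A$, $\pi(U)\subset B$, and $U$ has at most $\ell k$ edges. Delete one edge at the middle vertex of each path. By (b), each deleted edge lies on only one of the paths, so every vertex of $U$ stays connected to $S$. Thus at most $K$ components remain, and $U$ has excess at least $k-K$.

Moreover, $U$ and $\pi(U)$ have no common vertex. Indeed, suppose $u\in P$ and $\pi(u)\in P'$ for chosen paths $P,P'$. By (a), $\pi(u)\ne u$. By (c), $P\cup P'$ contains a route of length at most $r$ from $u$ to $\pi(u)$. Its first edge is pruned, which contradicts $P\cup P'\subset H$. So $U$ violates (vi), and the claim follows. By (R2),
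\begin{equation}\label{eq:few}
\sum_{P\in\calP_S}\pE g_P\le k .
\end{equation}

Now choose $S$ uniformly at random. Any $j$ given vertices lie in $S$ with probability at most $(K/n)^j$. Fix $u$ and $v$. We count far tuples $(P,u,P',v)$ according to the number of distinct endpoints of $P$ and $P'$.
\begin{itemize}
\item With two endpoints, $P=P'$ by uniqueness. The part of $P$ between $u$ and $v$ is longer than $r$, so by \eqref{eq:walks} there are at most $(\ell+1)^2\Delta^{\ell-r}$ tuples.
\item With three endpoints, let $o$ be the common one. One of the two segments from $o$ to $u$ along $P$ and from $o$ to $v$ along $P'$ is longer than $r/2$. Choose the other segment first, which determines $o$, and apply \eqref{eq:walks} to the long one. This gives at most $(\ell+1)^2\Delta^{2\ell-r/2}$ tuples.
\item With four endpoints, there are at most $(\ell+1)^2\Delta^{2\ell}$ tuples.
\end{itemize}
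By \eqref{eq:sizes}, the expected number of these tuples with $P,P'\in\calP_S$ is at most $n^{-11/10+o(1)}$. Since $\ell/2>r$, the last two counts, with $v=u$, give the same bound for pairs $P\ne P'$ such that $u$ is the middle vertex of $P$ and lies on $P'$.

For $P\in\calP_S$ we have the $(\ell+1)$-local inequality
\[
h_P\le g_P+\ind{\text{(b) fails}}+\sum_{\substack{(P,u,P',v)\text{ far}\\ P'\in\calP_S}}\ind{\pi(u)=v}.
\]
Apply $\pE$, sum over $P\in\calP_S$, and average over $S$. Using \eqref{eq:few} and $\sum_{u,v}x_{uv}=n$, we get
\[
\frac{K^2}{2n^2}\sum_P\pE h_P\le k+n^{-1/10+o(1)}.
\]
Counting both orientations and the discarded walks, the sum in the lemma is at most $6\ell n^2/K\le dn^2/K$. Finally,
\[
n(\theta d)^\ell=n^2\eta\theta^\ell\ge n^2K^{-1/2}d^{-6}\theta^L\ge dn^2/K.\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:upper}}

Let $w$ be the vector with $w_v=\ind{\pi(v)\ne v}$, so that $\pE\,w^\top w=n(1-\agr)$. For $j\ge1$, the quantity $w^\top H^jw$ is the sum of $h_P$ over all $j$-step walks in $A'$. Removing a backtrack from a walk does not decrease $h_P$, and each walk of length $\ell-2$ arises in this way from at most $\ell\Delta$ walks of length $\ell$. With $\lambda=\theta d$, Lemma~\ref{lmm:paths} and (R1) therefore give
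\begin{equation}\label{eq:nb}
\pE\,w^\top\big(H^\ell-\ell\Delta H^{\ell-2}\big)w\le n\lambda^\ell .
\end{equation}

Since $2\ell\Delta\le\lambda^2$ and $\ell$ is even, $z^\ell-2\ell\Delta z^{\ell-2}\ge-\lambda^\ell$ for all real $z$. By convexity, $(z/\lambda)^\ell-1\ge\ell(z/\lambda-1)$. Hence
\[
\phi(z)=2\lambda^{-\ell}\big(z^\ell-\ell\Delta z^{\ell-2}\big)-\ell\,(z/\lambda-1)
\]
is nonnegative on the real line, and so $\phi=\phi_1^2+\phi_2^2$ for real polynomials $\phi_1,\phi_2$. Then $w^\top\phi(H)w=\|\phi_1(H)w\|^2+\|\phi_2(H)w\|^2$ is a sum of squares of functions of degree at most $\ell/2+1$. Its pseudo-expectation is nonnegative, so \eqref{eq:nb} yields
\[
\pE\,|E(H)|=\tfrac12\pE\,w^\top Hw\le\frac\lambda2\Big(\pE\,w^\top w+\frac{2n}{\ell}\Big)=\theta m(1-\agr)+o(m).
\]

It remains to bound the edges counted by $\mathsf{O}(\pi)$ that are not in $H$. Each bound below follows by adding $2$-local inequalities, so (R1) applies.
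\begin{itemize}
\item Edges with both endpoints fixed by $\pi$ number at most $\frac12\sum_vc_v(1-w_v)$. By (iv), this has pseudo-expectation $sm\cdot\agr+o(m)$.
\item Edges with exactly one fixed endpoint number at most $2n$, by (iii) applied to each moved vertex $v$ and $v'=\pi(v)$.
\item The remaining edges are pruned or lie outside $A'$, and number at most $2n$.
\end{itemize}
Since $n=o(m)$, this proves \eqref{eq:upper}.

If $\theta<s$ and $f(Z)\ge(s-o(1))m$, then \eqref{eq:upper} forces $\agr(Z)=1-o(1)$. Algorithm~\ref{alg:sos} errs at $u$ only if $x_{uu}\le1/2$, which happens for at most $2n(1-\agr(Z))$ vertices. \qed

\section{Analysis of General Relaxations}

In this section we round $d$ to an even integer. This changes $m$ and $L$ by factors $1+o(1)$, which does not affect the argument.

We represent a graph by a \emph{list} of $m$ ordered pairs of vertices. The graph of a list is obtained by ignoring orientations, loops and repetitions. Let $\sQ$ be the uniform law on the set $\Omega=([n]^2)^m\times([n]^2)^m$ of pairs of lists. This is a product space with $2m$ coordinates. A function on a product space has \emph{degree at most $D$} if it is a sum of functions of at most $D$ coordinates. Norms $\|\cdot\|_p$ are taken under $\sQ$.

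\subsection{A Quiet Planted Model}

Give each vertex $d$ half-edges, and let $\Gamma$ be a uniformly random perfect matching of the $2m$ half-edges, viewed as a $d$-regular multigraph. For $\rho\in[0,1)$, generate a list from $\Gamma$ as follows.
\begin{enumerate}
\item Write down the edges of $\Gamma$ in uniformly random order and orientation.
\item Throw $2m$ balls independently and uniformly into $n$ bins, and let $k_v$ be the load of bin $v$. Choose uniformly a map $\tau$ from half-edges to $[n]$ such that, for every $v$, we have $|\tau^{-1}(v)|=k_v$ and exactly $\min\{k_v,d\}$ half-edges of $v$ are sent to $v$. Apply $\tau$ to all entries.
\item Relabel the vertices by a uniformly random permutation $\sigma$.
\item Keep each pair independently with probability $\sqrt\rho$, and otherwise replace it by a uniform pair.
\end{enumerate}
Averaged over $\Gamma$, Step 1 produces a uniform ordering of the half-edges. The list is therefore uniform on $([n]^2)^m$ after Step 2, and it remains so after Steps 3 and 4 for any fixed $\sigma$.

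Run the procedure twice, independently given $\Gamma$, with relabelings $\sigma_1$ and $\sigma_2$. This gives $y\in\Omega$ and a planted permutation $\pi=\sigma_2\sigma_1^{-1}$. We first check that this model is close to the original one in edit distance.

\begin{lemma}\label{lmm:couple}
Fix any $o(n)$ seeds. One can couple $(y,\pi)$ with a sample $(G_1,G_2,\pi^*)$ of the correlated model with average degree $(1+o(1))d$ and $s=\rho$, conditioned on these seeds, so that the following holds with high probability. The graphs of the two lists differ from $G_1$ and $G_2$ in $o(m)$ edges, and $\pi$ differs from $\pi^*$ at $o(n)$ vertices.
\end{lemma}

\begin{proof}
Steps 3 and 4 commute in law, so we postpone Step 3. Step 2 moves at most $n\sqrt d=o(m)$ half-edges in expectation. We may therefore use the first run's $\tau$ in both runs, at the cost of $o(m)$ changes. After Step 4 the two lists then consist of $\Bin(m,\rho)$ shared pairs together with private pairs, and all these pairs are independent and uniform.

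In the correlated model before relabeling, the number of shared edges is $(\rho+o(1))m$, and each graph has $(1-\rho+o(1))m$ private edges. Given these numbers, the edges are a uniform sample without replacement. A sample of $2m$ independent pairs has $O(d^2)$ loops and repetitions in expectation. So the two models can be coupled with $o(m)$ differences.

Now draw $\sigma_1$ and $\sigma_2$. Obtain $\pi^*$ from $\pi$ by enforcing the seeds one at a time, each with at most one transposition. Then $\pi^*$ is uniform among the permutations that agree with the seeds. Relabel the lists by $\sigma_1,\sigma_2$ and the graphs by $\sigma_1,\pi^*\sigma_1$. The maps $\sigma_2$ and $\pi^*\sigma_1$ differ on a set of $o(n)$ vertices that is independent of the graphs, and this set meets $o(m)$ edges in expectation.
\end{proof}

The next proposition is the main step of the converse. It allows $\rho$ to be arbitrarily close to $1$.

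\begin{proposition}\label{prop:quiet}
Fix $0\le\rho<\vartheta<1$. There are a constant $\Lambda$ and an event $\calE$ of probability $1-o(1)$, depending only on $\Gamma$, with the following property. Let $\sP_\rho$ be the law of $y$ given $\calE$, and let $\sP_\rho^{o,u,v}$ be its law given $\calE$, $\sigma_1(o)=u$ and $\sigma_2(o)=v$. Each of these laws $\sP$ satisfies
\begin{equation}\label{eq:quiet}
\E_{\sP}\,h\le\Lambda\|h\|_2\qquad\text{for every $h$ of degree at most }\vartheta^{-2L}.
\end{equation}
\end{proposition}

\begin{proof}
Let $D_0=\vartheta^{-2L}=n^{o(1)}$, and fix $\epsilon>0$ with $\rho<\vartheta^{1+\epsilon}$. Let $\calE$ be the event that every core in $\Gamma$ with $j\le D_0$ edges has excess at most $(1+\epsilon)j/L$.

A core with $j\le D_0$ edges and excess $\beta$ has at most $n^{j-\beta}d^{2j}(2/(nd))^j=n^{-\beta}(2d)^j$ copies in $\Gamma$ in expectation. A core that violates $\calE$ has $\beta\ge1$ and $j<\beta L/(1+\epsilon)$. By Lemma~\ref{lmm:count}, for each $\beta$ there are at most $e^{C\sqrt{\beta L}}(CD_0L^2)^\beta=n^{o(\beta)}$ such cores. Hence $\Pr(\calE^c)\le\sum_{\beta\ge1}n^{-\beta(\epsilon/(1+\epsilon)-o(1))}=o(1)$.

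Since $\sP_\rho$ is a mixture of the laws $\sP_\rho^{o,u,v}$, we may fix $o,u,v$. For a function $\chi$ of one list, let $\calC_1\chi(\Gamma)$ be its expected value after Steps 1--3, given $\Gamma$ and $\sigma(o)=u$. Define $\calC_2$ in the same way with $\sigma(o)=v$. These operators are conditional expectations, so they are contractions in $L^2$.

\medskip\noindent\emph{Bounding the rank.}
Let $J$ be a multigraph with a root, which may be isolated. Let $\emb_J(\Gamma)$ count the embeddings of $J$ in $\Gamma$ that send the root to $o$ and are injective on vertices and on half-edges.

Suppose $\chi$ depends on $j$ positions of the list. Step 1 fills them with a uniform tuple of $j$ distinct oriented edges of $\Gamma$. The law of $\tau$ is invariant under relabeling vertices and under permuting the half-edges of a vertex. So, given the tuple, the law of these $j$ entries after Step 3 depends only on which of the $2j$ endpoints coincide with each other or with $o$. Consequently $\calC_i\chi$ is a linear combination of the functions $\emb_J$ in which $J$ has $j$ edges.

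Suppose $J$ has a leaf other than the root, with neighbor $a$, and let $J'$ be $J$ with that leaf removed. Given an embedding of $J'$, each unused half-edge at the image of $a$ leads either to a new vertex or to the image of a vertex of $J'$. Since $\Gamma$ is regular,
\[
\emb_J=\big(d-\deg_{J'}(a)\big)\emb_{J'}-\sum_{a'\in V(J')}\emb_{J'+aa'} .
\]
Each multigraph on the right has fewer vertices than $J$ and no more edges. An isolated vertex other than the root contributes only a constant factor. By induction, we may restrict to $J$ with at most $j$ edges in which all vertices other than the root have degree at least $2$.

Such a $J$ is a core with a root that is isolated, lies on the core, or is attached to it by a pendant path. On $\calE$, for $j\le D_0$, we have $\emb_J=0$ unless this core has excess at most $(1+\epsilon)j/L$. By Lemma~\ref{lmm:count}, the operator $\mathbf 1_{\calE}\,\calC_i$, restricted to functions of degree at most $j$, has rank at most
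\[
R_j=(j+1)^2e^{C\sqrt j}(CD_0L^2)^{(1+\epsilon)j/L}=(j+1)^2e^{C\sqrt j}\big(\vartheta^{-2(1+\epsilon)}+o(1)\big)^j .
\]

\medskip\noindent\emph{Bounding the coefficients.}
Let $\{\chi\}$ be a product orthonormal basis for functions of one list, built from single-coordinate bases that contain the constant $1$. Write $|\chi|$ for the degree. Step 4 multiplies $\chi$ by $\rho^{|\chi|/2}$, so under $\sP_\rho^{o,u,v}$,
\[
\Pr(\calE)\cdot\E[\chi\otimes\chi']=\rho^{(|\chi|+|\chi'|)/2}\,\langle\mathbf 1_\calE\,\calC_1\chi,\ \calC_2\chi'\rangle .
\]
Square this, sum over $|\chi|,|\chi'|\le D_0$, and use $2\rho^{|\chi|+|\chi'|}\le\rho^{2|\chi|}+\rho^{2|\chi'|}$. By Bessel's inequality, $\sum_{\chi'}\langle\mathbf 1_\calE\calC_1\chi,\calC_2\chi'\rangle^2\le\|\mathbf 1_\calE\calC_1\chi\|^2$, and likewise with the roles exchanged. The total is thus at most
\[
\max_{i=1,2}\ \sum_{j\le D_0}\rho^{2j}\sum_{|\chi|=j}\|\mathbf 1_\calE\,\calC_i\chi\|^2\le\sum_{j\le D_0}\rho^{2j}R_j=O(1).
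\]
The inequality holds because the squared Hilbert--Schmidt norm of a contraction is at most its rank. Expanding $h$ in the basis $\{\chi\otimes\chi'\}$ and applying Cauchy--Schwarz gives \eqref{eq:quiet}.
\end{proof}

\subsection{From Polynomials to Relaxations}

Let $T_\gamma g(y)=\E[g(z)\mid y]$, where $z$ keeps each coordinate of $y$ independently with probability $e^{-\gamma}$ and resamples it otherwise. For a matrix-valued function $B$, write $|B|^2=B^*B$ and $\|B\|_p=(\E\tr|B|^p)^{1/p}$. The Frobenius norm of a matrix is $|\cdot|_F$. The following is proved in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:approx}
Let $g$ be a PSD-valued function on a finite product probability space, and let $0<\gamma\le1$ and $D\ge2$. There is a PSD-valued function $Y$ of degree at most $D$ such that
\[
\|Y-T_\gamma g\|_4\le\delta\|g\|_4,\qquad \delta=C\exp\big(-c\gamma^4D/\log^2D\big).
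\]
\end{proposition}

We put a relaxation $\calK$ in a normal form. Restrict all matrices to the range of an element of maximal rank, which contains the range of every other element. Then conjugate so that $I$ maximizes the determinant on $\calK$. This does not increase the size $N$. Now $\calK=\{Z\succeq0\}\cap(I+\calV)$ for a linear space $\calV$, and optimality of $I$ shows that all matrices in $\calV$ have trace zero. Thus $\tr Z=N$ and $|Z-I|_F\le|Z|_F\le N$ on $\calK$. Also $\calK$ contains the unit Frobenius ball of $I+\calV$ around $I$. Hence an affine function bounded by $M$ in absolute value on $\calK$ is $M$-Lipschitz on $I+\calV$.

\begin{lemma}\label{lmm:transfer}
Let $F(Z,y)$ be affine in $Z$ and of degree at most $2$ in $y$, with $|F|\le M$ on $\calK\times\Omega$. Let $\val(y)=\max_{Z\in\calK}F(Z,y)$, attained at $Z^\star(y)$. Suppose $\E_\sP h\le\Lambda\|h\|_2$ for all $h$ of degree at most $2D+4$.
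\begin{enumerate}[(a)]
\item For every real $\mu$,
\[
\Big\|\Big(\max_{Z\in\calK}T_\gamma F(Z,\cdot)-\mu\Big)_+\Big\|_{L^2(\sP)}\le\sqrt\Lambda\,\big(\|\val-\mu\|_4+4N^3M\delta\big).
\]
\item There are maps $\tilde Z:\Omega\to I+\calV$ and $\hat Z:\Omega\to\calK$, with $\tilde Z$ of degree at most $D$, such that
\[
\big\||\tilde Z-T_\gamma Z^\star|_F\big\|_4\le N^2\delta,\qquad
\big\||\hat Z-\tilde Z|_F\big\|_{L^2(\sP)}\le\sqrt\Lambda\,N^4\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=T_\gamma$. Apply the hypothesis to squares, entry by entry in the matrix case. For scalar $h$ and $N\times N$ matrix-valued $R$ of degree at most $D+2$, this gives
\begin{equation}\label{eq:24}
\|h\|_{L^2(\sP)}\le\sqrt\Lambda\,\|h\|_4,\qquad \big\||R|_F\big\|_{L^2(\sP)}\le\sqrt\Lambda\,N\big\||R|_F\big\|_4 .
\end{equation}

(a) Write $F(Z,y)=F(I,y)+\langle W(y),Z\rangle$ with $W(y)\in\calV$. Since $I$ is strictly feasible, semidefinite duality gives $g(y)\succeq0$ with $\val(y)-F(Z,y)=\langle g(y),Z\rangle$ on $I+\calV$. Thus $\tr g=\val-F(I,\cdot)\le2M$ and $\proj_\calV g=-W$. Take $Y$ from Proposition~\ref{prop:approx}, and put
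\[
V=\tr Y+TF(I,\cdot),\qquad R=\proj_\calV Y+TW .
\]
Both have degree at most $D$. For every $y$ and every $Z\in\calK$,
\[
TF(Z,\cdot)=V+\langle R,Z\rangle-\langle Y,Z\rangle\le V+N|R|_F .
\]
Moreover, $V-T\val=\tr(Y-Tg)$ and $R=\proj_\calV(Y-Tg)$. So $V-T\val$ and $|R|_F$ have $L^4(\sQ)$ norm at most $2NM\delta$. Now apply \eqref{eq:24} to $V-\mu$ and $R$.

(b) Take $Y$ from Proposition~\ref{prop:approx} with $g=Z^\star$. Let $\tilde Z$ be its orthogonal projection onto $I+\calV$, and let $\kappa=|Y-\tilde Z|_F$. Since $TZ^\star\in I+\calV$, both $\kappa$ and $|\tilde Z-TZ^\star|_F$ are at most $|Y-TZ^\star|_F$, whose $L^4(\sQ)$ norm is at most $N^2\delta$. Since $Y\succeq0$, the matrix $\hat Z=(\tilde Z+\kappa I)/(1+\kappa)$ lies in $\calK$. Finally $|\hat Z-\tilde Z|_F=\kappa|I-\hat Z|_F\le N\kappa$, and \eqref{eq:24} applies to $Y-\tilde Z$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

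With high probability there are $o(n)$ seeds. Condition on them, which fixes $\calK$. The estimates below are uniform in the seeds and in $\calK$. For $y=(y^1,y^2)\in\Omega$ define
\[
F(Z,y)=\frac1m\sum_{a,b=1}^mX_{y^1_a\,y^2_b}(Z),
\]
where pairs are read as unordered and loops contribute zero. This has degree at most $2$ in $y$, and $0\le F\le M:=m$ on $\calK$. Since $X\ge0$, we also have $T_\gamma F\ge e^{-2\gamma}F$ on $\calK$.

\medskip\noindent\emph{Step 1: the value concentrates under $\sQ$.}
Let $F^\circ(Z,y)\in[0,1]$ be $f(Z)/m$ evaluated on the graphs of the two lists. Changing one coordinate of $y$ changes $F^\circ$ by at most $1/m$.

Let $m\xi(y)$ be the number of ordered pairs of distinct positions in the same list that hold the same unordered pair. For multiplicities $i,j\ge1$ we have $ij-1\le i(i-1)+j(j-1)$. As $X$ is doubly stochastic, this gives $0\le F-F^\circ\le\xi$ on $\calK$. Now $\E_\sQ\xi=o(1)$ and $\xi\le2m$. Also $\xi\le40$ unless some pair occurs $20$ times in a list, which has probability at most $n^{-18+o(1)}$. Hence $\|\xi\|_4=o(1)$. The bounded differences inequality then gives
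\begin{equation}\label{eq:conc}
\|\val-\mu\|_4=o(1),\qquad\text{where }\mu=\E_\sQ\max_{Z\in\calK}F^\circ(Z,y)\in[0,1].
\end{equation}

Under $\sP_\rho$ each list is uniform up to total variation $o(1)$, so $\xi=o(1)$ with high probability there too. Thus, in the coupling of Lemma~\ref{lmm:couple}, with high probability
\begin{equation}\label{eq:close}
\max_{Z\in\calK}\big|F(Z,y)-f(Z)/m\big|=o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the value is large.}
Fix $\rho\in[0,\theta)$ and $\vartheta\in(\rho,\theta)$. Take $D=\lfloor\vartheta^{-2L}/4\rfloor$ and $\gamma=1/L$. For large $n$ we have $\log(1/\delta)\ge\vartheta^{-2L}/L^7$, which is much larger than $\log N+\log n$. So $N^4M\delta=o(1)$. By Proposition~\ref{prop:quiet}, Lemma~\ref{lmm:transfer} applies to $\sP_\rho$. Part (a), \eqref{eq:conc} and $T_\gamma F\ge e^{-2\gamma}F$ show that
\begin{equation}\label{eq:valupper}
\val(y)\le\mu+o(1)\qquad\text{with high probability under }\sP_\rho .
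\end{equation}
On the other hand, $\pi^*$ gives a feasible point with $f=(\rho+o(1))m$. So $\val(y)\ge\rho-o(1)$ by \eqref{eq:close}. Since $\rho<\theta$ was arbitrary, $\mu\ge\theta-o(1)$.

\medskip\noindent\emph{Step 3: a nearly optimal solution.}
Now take $\rho=s$, and let $\tilde Z,\hat Z$ be as in Lemma~\ref{lmm:transfer}(b). With $z$ the noisy copy of $y$, we have $F(T_\gamma Z^\star(y),y)=\E[F(Z^\star(z),y)\mid y]$. Moreover,
\[
\big|F(Z^\star(z),y)-\val(z)\big|\le\xi(y)+\xi(z)+\frac{\#\{\text{resampled coordinates}\}}{m}.
\]
Under $\sQ$ the right side is $o(1)$ in $L^4$. By \eqref{eq:conc} and Lemma~\ref{lmm:transfer}(b), it follows that $\|F(\tilde Z(y),y)-\mu\|_4=o(1)$.

This function has degree at most $D+2$, so by \eqref{eq:24} it is also $o(1)$ in $L^2(\sP_s)$. Replacing $\tilde Z$ by $\hat Z$ costs $o(1)$ in $L^2(\sP_s)$. With \eqref{eq:valupper}, we conclude that with high probability under $\sP_s$,
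\begin{equation}\label{eq:nearopt}
F(\hat Z(y),y)=\mu+o(1)\qquad\text{and}\qquad\val(y)=\mu+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: this solution is uninformative.}
The matrix $x(T_\gamma Z^\star)$ is doubly stochastic, so $\sum_{u,v}\|x_{uv}(T_\gamma Z^\star)\|_2^2\le n$. Each $x_{uv}$ is $1$-Lipschitz on $I+\calV$. By Proposition~\ref{prop:quiet} and Cauchy--Schwarz,
\[
\E\Big[\frac1n\sum_ox_{\sigma_1(o)\sigma_2(o)}(\tilde Z)\ \Big|\ \calE\Big]
=\frac1{n^3}\sum_{o,u,v}\E_{\sP_s^{o,u,v}}\,x_{uv}(\tilde Z)
\le\frac\Lambda{n^2}\sum_{u,v}\|x_{uv}(\tilde Z)\|_2
\le\Lambda\big(n^{-1/2}+N^2\delta\big).
\]
Replacing $\tilde Z$ by $\hat Z$ again costs $o(1)$. The agreement of $\hat Z$ with $\pi$ is nonnegative, so by Markov's inequality it is $o(1)$ with high probability.

Finally, apply Lemma~\ref{lmm:couple} with $\rho=s$. As $\pi$ and $\pi^*$ differ at $o(n)$ vertices, $\agr(\hat Z)=o(1)$. By \eqref{eq:close} and \eqref{eq:nearopt}, both $f(\hat Z)$ and $\max_\calK f$ equal $(\mu+o(1))m$. Since $\mu\ge\theta-o(1)$, both claims follow. \qed

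\appendix

\section{Proof of Lemma~\ref{lmm:count}}\label{app:count}

The components that are cycles are described by a partition of an integer at most $j$, for which there are at most $e^{C\sqrt j}$ choices. Every other component is a subdivision of a connected multigraph of minimum degree at least $3$, called its kernel. A kernel has excess $a\ge1$, at most $2a$ vertices and at most $3a$ edges. In particular, we are done if $\beta<1$.

A kernel of excess $a$ is a spanning tree together with a multiset of $a+1$ further edges. So there are at most $4^{2a}\binom{4a^2+a+1}{a+1}\le(Ca)^a$ of them. There are at most $2^\beta$ sequences of positive integers with sum at most $\beta$, and hence at most $(C\beta)^\beta$ choices for all the kernels together. If they have $i\le3\beta$ edges, the number of subdivisions is at most
\[
\binom{\lfloor j\rfloor}{i}\le(j/\beta)^i(1+\beta/j)^j\le e^\beta(j/\beta)^{3\beta}.
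\]
Multiplying the three bounds proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

Here $t$ denotes a noise parameter, matrices may be complex and rectangular, and $\|B\|_\infty$ is the largest operator norm of a value of $B$. Let $B=\sum_kB^{=k}$ be the orthogonal decomposition by degree. Then $T_zB=\sum_ke^{-zk}B^{=k}$, which defines $T_z$ for all complex $z$.

We use Stein's interpolation theorem \cite{Stein}, which holds for these norms because they form a complex interpolation scale \cite{PX}. Let $\mathcal A_\zeta$ be a bounded continuous family of linear maps on the strip $0\le\re\zeta\le1$, holomorphic inside. If $\|\mathcal A_\zeta\|_{\infty\to\infty}\le1$ on $\re\zeta=0$ and $\|\mathcal A_\zeta\|_{2\to2}\le M$ on $\re\zeta=1$, then
\begin{equation}\label{eq:stein}
\|\mathcal A_{1/4}\|_{8\to8}\le M^{1/4}.
\end{equation}

The plan is to split a noisy version of $g$ into an approximate low-degree square and smaller PSD remainders, and then to repeat on the remainders.

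\subsection{Removing One Square}

\begin{lemma}\label{lmm:contract}
Let $g$ be PSD-valued, $B=g^{1/2}$ and $t\ge0$. Then $R=T_tg-(T_tB)^2$ is PSD-valued, and $\|R\|_4\le0.8\|g\|_4$.
\end{lemma}

\begin{proof}
The matrix $R(y)$ is a conditional variance, so it is PSD. Normalize $\|g\|_4=1$ and put $a=\|T_tg\|_4^4\le1$. Fix $y$ and an orthonormal eigenbasis $(e_i)$ of $T_tg(y)$. For each $i$, the numbers $\mu_{i,k}=\langle e_i,T_t(B^k)(y)e_i\rangle$ are the moments of a probability measure on $[0,\infty)$. By H\"older's inequality, $\mu_{i,2}^4\le(\mu_{i,1}^8)^{3/7}\mu_{i,8}^{4/7}$.

Sum over $i$, average over $y$, and apply H\"older's inequality again. Since $\sum_i\mu_{i,1}^8\le\tr(T_tB(y))^8$ and $\E\sum_i\mu_{i,8}=1$, we get $\|T_tB\|_8^8\ge a^{7/3}\ge a^3$. For PSD matrices, $\tr(R+R')^4\ge\tr R^4+\tr R'^4$. Hence $\|R\|_4^4\le a-a^3<0.8^4$.
\end{proof}

\subsection{Splitting the Noise}

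Write the noisy copy of $y$ as $z(y,\omega)$, where the independent variables $\omega_i$ either say ``keep'' or give a fresh value. Split $B(z(y,\omega))$, as a function of $\omega$, into its part of degree at most $b$ and the rest. Stack the values of each part over all $\omega$, with weights $\sqrt{\Pr(\omega)}$, into a block column. Call these two functions of $y$ respectively $\Phi_{t,b}B$ and $\Psi_{t,b}B$. By orthogonality,
\begin{equation}\label{eq:split}
T_t|B|^2=|\Phi_{t,b}B|^2+|\Psi_{t,b}B|^2,\qquad |\Phi_{t,0}B|^2=|T_tB|^2 .
\end{equation}
Both maps are linear, do not raise the degree in $y$, and are contractions in $\|\cdot\|_p$ for $2\le p\le\infty$. Moreover,
\begin{equation}\label{eq:bin}
\|\Phi_{t,b}B\|_2^2=\sum_k\Pr\big(\Bin(k,1-e^{-2t})\le b\big)\,\|B^{=k}\|_2^2,
\end{equation}
and the same holds for $\Psi_{t,b}$ with the complementary probability.

To verify \eqref{eq:bin}, let $\omega'$ copy each coordinate of $\omega$ with probability $u$ and resample it otherwise. In each coordinate, $z(y,\omega)$ and $z(y,\omega')$ are then identical with probability $e^{-2t}+u(1-e^{-2t})$ and independent otherwise. Hence
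\[
\E\big\langle B(z(y,\omega)),B(z(y,\omega'))\big\rangle=\sum_k\big(e^{-2t}+u(1-e^{-2t})\big)^k\|B^{=k}\|_2^2 .
\]
The coefficient of $u^j$ on the left is the squared norm of the part of degree $j$ in $\omega$, which gives \eqref{eq:bin}.

\begin{lemma}\label{lmm:window}
Let $t_j=2^jt_0$, $b_j=64j^22^j$, $\Phi_j=\Phi_{t_j,b_j}$ and $\Psi_j=\Psi_{t_j,b_j}$, where $t_0>0$. For $j\ge1$,
\[
\|\Psi_j\Phi_{j-1}\|_{8\to8}^2\le\sqrt2\,\exp(-2^{j+1}).
\]
\end{lemma}

\begin{proof}
Put $q_j=1-e^{-2t_j}$, so that $q_j\le2q_{j-1}$. Define $k_0$ by $k_0q_{j-1}=64(j-\frac12)^22^{j-1}$. By the Chernoff bound, the tail beyond $b$ of a binomial variable with mean $\mu$, on either side of $\mu$, is at most $\exp(-(\sqrt b-\sqrt\mu)^2)$.

By \eqref{eq:bin}, $\Phi_{j-1}$ therefore has $L^2$ norm at most $\exp(-2^{j+2})$ on degrees above $k_0$, and $\Psi_j$ has $L^2$ norm at most $\exp(-2^{j+2})$ on degrees at most $k_0$. Since $\Phi_{j-1}$ does not raise the degree, $\|\Psi_j\Phi_{j-1}\|_{2\to2}\le2\exp(-2^{j+2})$. Apply \eqref{eq:stein} to a constant family.
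\end{proof}

The second half of the next proof follows the complex-analytic approach to heat smoothing of Mendel and Naor \cite{MN}.

\begin{lemma}\label{lmm:poly}
Let $0<t\le1/2$ and let $D\ge1$ be an integer. For every $B$ there is $B'$ of degree at most $D$ with $\|\Phi_{t,b}B-B'\|_8\le2^{b/8}e^{-ct^4D}\|B\|_8$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_{t,b}$ and $a=t/4$. Since $1-e^{-2t}\ge t$, the probability in \eqref{eq:bin} is at most $2^be^{-tk/2}$. So $\|\Phi T_{z-a}\|_{2\to2}\le2^{b/2}$ for $\re z\ge0$. For real $z\ge a$, this map is a contraction in $\|\cdot\|_\infty$. Applying \eqref{eq:stein} with $z=a\cos(\pi\zeta/2)$ gives
\[
\|\Phi T_{-h}\|_{8\to8}\le2^{b/8},\qquad h=a(1-\cos(\pi/8)).
\]
Now $\Phi B=(\Phi T_{-h})T_hB$, and $\Phi T_{-h}$ does not raise the degree. It thus suffices to approximate $T_hB$, where we may assume $\|B\|_8=1$.

Apply \eqref{eq:stein} to $T_z$ with $z=xe^{\pm i\pi\zeta/2}$ and $x>0$. This shows that $T_z$ is a contraction in $\|\cdot\|_8$ on the rays $\arg z=\pm\pi/8$, and by composition on the sector between them. Let $\psi(z)$ be the class of $T_zB$ modulo functions of degree at most $D$, with the quotient norm. Then $\|\psi\|\le1$ on the sector. Since $\psi$ has period $2\pi i$ and $\pi\cot(\pi/8)<8$, also $\|\psi\|\le1$ on $\re z\ge8$.

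As a polynomial in $e^{-z}$, $\psi$ vanishes to order greater than $D$ at zero. The Schwarz lemma gives $\|\psi\|\le e^{-D}$ on $\re z\ge9$. Within the sector, $\re z^4=10^4$ implies $\re z\ge9$. The three-lines theorem in the variable $z^4$, on the strip $0\le\re z^4\le10^4$, now gives $\|\psi(h)\|\le\exp(-Dh^4/10^4)$.
\end{proof}

\subsection{The Recursion}

Let $J\ge1$ be an integer to be chosen, and put $t_0=2^{-J-2}\gamma$. Then $t_J=\gamma/4$, and $u_j:=t_0+\dots+t_j=(2^{j+1}-1)t_0<\gamma/2$ for $j\le J$. Given a PSD-valued $g$ with $\|g\|_4\le1$, define
\[
B_{-1}=g^{1/2},\qquad B_j=\Phi_jB_{j-1},\qquad R_j=|\Psi_jB_{j-1}|^2\qquad(0\le j\le J).
\]
All $\|B_j\|_8$ are at most $1$. By \eqref{eq:split}, for $t\ge u_J$,
\begin{equation}\label{eq:renew}
T_tg=T_{t-u_J}|B_J|^2+\sum_{j=0}^JT_{t-u_j}R_j .
\end{equation}
Lemmas~\ref{lmm:contract} and \ref{lmm:window} give $\|R_j\|_4\le\epsilon_j$, where $\epsilon_0=0.8$ and $\epsilon_j=\sqrt2\exp(-2^{j+1})$ for $j\ge1$. These numbers satisfy
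\begin{equation}\label{eq:sum}
\sum_j\epsilon_j\,e^{u_j/(10t_0)}\le0.93 .
\end{equation}
By Lemma~\ref{lmm:poly}, there is $B'$ of degree at most $D/2$ with $\|B_J-B'\|_8\le\kappa:=2^{b_J/8}e^{-c_1\gamma^4D}$, for an absolute constant $c_1>0$. If $\kappa\le1$, H\"older's inequality gives $\||B_J|^2-|B'|^2\|_4\le3\kappa$.

The PSD-valued functions of degree at most $D$ form a convex cone, which $T_t$ preserves for $t\ge0$. Let $\mathrm{err}(t)\le1$ be the supremum, over $g$ as above, of the $\|\cdot\|_4$ distance from $T_tg$ to this cone. By \eqref{eq:renew},
\[
\mathrm{err}(t)\le3\kappa+\sum_{j=0}^J\epsilon_j\,\mathrm{err}(t-u_j)\qquad(t\ge u_J).
\]
Induction in steps of $t_0$, using \eqref{eq:sum}, gives $\mathrm{err}(t)\le50\kappa+\exp(-(t-u_J)/(10t_0))$; the bound is trivial for $t\le u_J$. In particular,
\[
\mathrm{err}(\gamma)\le50\kappa+\exp(-2^{J}/5).
\]

Choose $J\ge1$ maximal with $b_J\le c_1\gamma^4D$. If there is no such $J$, the proposition holds with $Y=0$ for a large enough $C$. Otherwise $\kappa\le e^{-b_J/2}$ and $2^J\ge c\gamma^4D/\log^2D$, which gives the required bound. If $g$ is real, replace $Y$ by its real part, which is PSD and no farther from $T_\gamma g$. \qed

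\begin{thebibliography}{BBKMW21}

\bibitem[BBK+21]{BBKMW} A.~Bandeira, J.~Banks, D.~Kunisky, C.~Moore and A.~Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.

\bibitem[BCC+10]{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

\bibitem[BCL+19]{BCLSS} B.~Barak, C.-N.~Chou, Z.~Lei, T.~Schramm and Y.~Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. \emph{NeurIPS}, 2019. arXiv:1805.02349.

\bibitem[BKW20]{BKW} A.~Bandeira, D.~Kunisky and A.~Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.

\bibitem[BMR21]{BMR} J.~Banks, S.~Mohanty and P.~Raghavendra. Local statistics, semidefinite programming, and community detection. \emph{SODA}, 2021.

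\bibitem[BR19]{BR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

\bibitem[CK17]{CK} D.~Cullina and N.~Kiyavash. Exact alignment recovery for correlated \ER\ graphs. arXiv:1711.06783.

\bibitem[CWY26]{CWY} J.~Cheng, Z.~Wang and L.~Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

\bibitem[DD22]{DD} J.~Ding and H.~Du. Detection threshold for correlated \ER\ graphs via densest subgraphs. arXiv:2203.14573.

\bibitem[DDL23]{DDL} J.~Ding, H.~Du and Z.~Li. Low-degree hardness of detection for correlated \ER\ graphs. arXiv:2311.15931.

\bibitem[DL23]{DL} J.~Ding and Z.~Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.

\bibitem[Exp26]{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.

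\bibitem[FMWX23]{FMWX} Z.~Fan, C.~Mao, Y.~Wu and J.~Xu. Spectral graph matching and regularized quadratic relaxations II: \ER\ graphs and universality. \emph{Found. Comput. Math.}, 2023.

\bibitem[GMS24]{GMS} L.~Ganassali, L.~Massouli\'e and G.~Semerjian. Statistical limits of correlation detection in trees. \emph{Ann. Appl. Probab.}, 2024.

\bibitem[HKP+17]{HKPRSS} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017. arXiv:1710.05017.

\bibitem[KL26]{KL} P.~Kothari and A.~Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

\bibitem[LRS15]{LRS} J.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015. arXiv:1411.6317.

\bibitem[MN14]{MN} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119, 2014.

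\bibitem[MRT23]{MRT} C.~Mao, M.~Rudelson and K.~Tikhomirov. Exact matching of random graphs with constant correlation. \emph{Probab. Theory Related Fields}, 186:327--389, 2023.

\bibitem[MWXY23]{MWXY} C.~Mao, Y.~Wu, J.~Xu and S.~Yu. Random graph matching at Otter's threshold via counting chandeliers. \emph{STOC}, 2023. arXiv:2209.12313.

\bibitem[MX18]{MX} E.~Mossel and J.~Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262.

\bibitem[OWWZ14]{OWWZ} R.~O'Donnell, J.~Wright, C.~Wu and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. \emph{SODA}, 2014. arXiv:1401.2436.

\bibitem[PG11]{PG} P.~Pedarsani and M.~Grossglauser. On the privacy of anonymized networks. \emph{KDD}, 2011.

\bibitem[PX03]{PX} G.~Pisier and Q.~Xu. Non-commutative $L^p$-spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~2, 2003.

\bibitem[Ste56]{Stein} E.~Stein. Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.}, 83:482--492, 1956.

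\bibitem[ZKRW98]{ZKRW} Q.~Zhao, S.~Karisch, F.~Rendl and H.~Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. \emph{J. Comb. Optim.}, 2:71--109, 1998.

\end{thebibliography}

\end{document}
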